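# A Short Proof of the Abstract Identification Dimension Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcázar, Castro and Guijarro showed that the abstract identification dimension $d$ of a class $C$ determines the number of queries needed to learn $C$, up to a factor $\lceil\ln\|C\|\rceil$. We give a shorter proof. The upper bound comes from one counting observation, used twice, with no majority function, no case analysis and no intermediate dimension. The bound obtained is slightly sharper, and it also covers $d=1$, where the original statement needs a correction. We then show that the estimate made at each query is optimal for every $d\ge2$.

## 1 Introduction

In Angluin's model of exact learning [1], a learner must identify an unknown member of a known class $C$ by putting queries to a teacher. A basic problem is to tell, from the combinatorics of the class, how many queries this takes when computation is free.

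The first answers dealt with one protocol at a time. Membership queries are governed by the extended teaching dimension of Moshkov [13] and Hegedüs [10]. Membership and equivalence queries are governed by the certificates of Hellerstein et al. [11], and equivalence queries alone by the strong consistency dimension of Balcázar, Castro, Guijarro and Simon [6]. See [2] for a survey.

Balcázar, Castro and Guijarro [3] unified these notions in the abstract identification dimension. Their main result, Theorem 3 of [3], compares it with the learning complexity under any protocol $P$:

$$\mathrm{AIdim}(C,P)\le \mathrm{LC}(C,P)\le \mathrm{AIdim}(C,P)\,\lceil\ln\|C\|\rceil. \tag{1}$$

Their proof of the upper bound applies a progress lemma to the majority function of the remaining candidates. The lemma controls only the answers that agree with that function, so a separate halving argument handles the others. The proof ends by solving an inhomogeneous recurrence.

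A second route goes through the general dimension [4, 5] or Hanneke's general identification cost [9], for which the greedy learner has a very short analysis (we follow the account of Guillory and Bilmes [8]). These parameters range over all ways of answering the queries, including contradictory ones, and they can exceed $\mathrm{AIdim}$. To reach (1) this way, one must introduce the second parameter and then bound it in terms of the first, treating consistent and contradictory ways of answering separately.

Here we show that neither detour is needed. Call an answer *weak* if it discards few candidates. A union bound shows that a few weak answers cannot identify a concept. The same bound shows that no two weak answers conflict, so they all come from a single Boolean function. The definition of $\mathrm{AIdim}$ then applies to them directly and gives a query with no weak answer at all.

The ingredients have precedents. The union bound and its threshold occur in Lemma 2 of [3]. Tracking the number of candidates still to be discarded is the usual analysis of greedy set cover [12], as in [8, 9]. The closest idea, as we recall it, is the treatment of equivalence queries in [6], which collects into one sample the labels on which nearly all candidates agree. Our contribution is to arrange these ideas so that, for an arbitrary protocol, one inequality does all the work. The earlier proofs were already short, and the gain lies in the steps removed, not in a new counting principle.

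The proof gives (1) whenever $\mathrm{AIdim}(C,P)\ne1$. In dimension one, (1) is false as printed, and the same proof gives the correct bound, with $\log_2$ in place of $\ln$. Section 4 contains the counterexample and the optimality result. Neither is used in the main proof.

## 2 Notation and setting

We use the model of [3]. Let $B_n$ be the set of functions from $\{0,1\}^n$ to $\{0,1\}$, and let $C\subseteq B_n$ be nonempty. The size of a set $X$ is written $\|X\|$.

A *sample* is a partial function from $\{0,1\}^n$ to $\{0,1\}$. We write $a\sqsubseteq f$ if the function $f$ extends the sample $a$. Otherwise we say that $a$ *discards* $f$. A function is *consistent* with a set of samples if it extends each of them.

### 2.1 Queries and answers

A *protocol* on a set $Q$ of queries is a set $P$ of triples $\langle q,f,a\rangle$, with $q\in Q$, $f\in B_n$ and $a\sqsubseteq f$, that has two properties.

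1. **Completeness** Every pair $(q,f)\in Q\times B_n$ occurs in some triple.
2. **Fair play** Whenever $\langle q,f,a\rangle\in P$ and $g\in B_n$ extends $a$, also $\langle q,g,a\rangle\in P$.

We call $a$ an *answer to* $q$ if $\langle q,f,a\rangle\in P$ for some $f$. An *answering scheme* is a subset $T\subseteq P$ that is still complete, and $T^f$ is the set of samples occurring with $f$ in $T$.

Thus, if we choose for every query $q$ an answer $a_q\sqsubseteq f$, the chosen answers form $T^f$ for some scheme $T$. Indeed, the triples $\langle q,f,a_q\rangle$ lie in $P$ by fair play, and we add to them all triples of $P$ for functions other than $f$.

### 2.2 Learning complexity

A teacher with target $c\in C$ may reply to $q$ with any $a$ such that $\langle q,c,a\rangle\in P$. The *version space* $\mathcal V$ consists of the members of $C$ consistent with the replies so far, so it always contains the target. The *learning complexity* $\mathrm{LC}(C,P)$ is the least $t$ such that some learner reaches $\|\mathcal V\|=1$ within $t$ queries, for every target and every teacher. It is $\infty$ if there is no such $t$.

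## 3 The dimension theorem

The *abstract identification dimension* $\mathrm{AIdim}(C,P)$ is the least $d$ with the following property: for every $f\in B_n$ and every answering scheme $T$, there is a set $S\subseteq T^f$ of at most $d$ samples with which at most one member of $C$ is consistent. It is $\infty$ if there is no such $d$.

**Theorem 1** *Let $d=\mathrm{AIdim}(C,P)$. Then $d\le\mathrm{LC}(C,P)$. If $d$ is finite and $k=\max(d,2)$, then*

$$\mathrm{LC}(C,P)\le\left\lceil\log_{k/(k-1)}\|C\|\right\rceil .$$

**Proof** For the lower bound, take a learner that succeeds within $t$ queries. Given $f$ and $T$, run it for at most $t$ queries, replying as $T$ allows for $f$, and let $S\subseteq T^f$ be the set of replies. If some $c\in C$ is consistent with $S$, then by fair play this was a legal run with target $c$, so $c$ is the only such function. Hence $d\le t$.

For the upper bound, let $\mathcal V$ be the current version space, and suppose that $m=\|\mathcal V\|-1$ is positive. Call a sample *weak* if it discards fewer than $m/k$ members of $\mathcal V$. Up to $k$ weak samples together discard fewer than $m$ members, so

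$$\text{any $k$ or fewer weak samples have two common extensions in }\mathcal V. \tag{$*$}$$

Since $k\ge2$, it follows from $(*)$ that no two weak samples disagree at any point. So one function $f\in B_n$ extends them all. If every query had a weak answer, these answers would form a set $T^f$, and $(*)$ would give $d>k$. Hence some query has no weak answer, and the learner asks it.

Whatever the reply, $m$ drops to at most $(1-1/k)m$. Initially $m<\|C\|$, so within $\lceil\log_{k/(k-1)}\|C\|\rceil$ queries we have $m<1$, and only the target remains. □

For $2\le d<\infty$, the inequality $\ln\frac d{d-1}\ge\frac1d$ turns Theorem 1 into

$$d\le\mathrm{LC}(C,P)\le\lceil d\ln\|C\|\rceil\le d\,\lceil\ln\|C\|\rceil,$$

which contains (1). For $d=0$ we have $\|C\|=1$ and all terms of (1) vanish. For $d=\infty$ they are all infinite. For $d=1$, Theorem 1 reads

$$1\le\mathrm{LC}(C,P)\le\lceil\log_2\|C\|\rceil .$$

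## 4 The size of the gap

### 4.1 Dimension one

The proof in [3] sets the case $d=1$ aside as easy. However, the example in Theorem 7 of the same paper shows that the natural logarithm cannot be used there. We include the verification.

Under the protocol of unrestricted equivalence queries, a query is any $h\in B_n$. The reply is $h$ itself if $h$ is the target, and otherwise a correctly labelled point on which $h$ is wrong.

**Theorem 2** *For this protocol $P$, $\mathrm{AIdim}(B_n,P)=1$ and $\mathrm{LC}(B_n,P)=2^n=\log_2\|B_n\|$.*

**Proof** Every $T^f$ contains the reply to the query $f$, which is $f$ itself and leaves one function. So the dimension is 1, and Theorem 1 gives $\mathrm{LC}(B_n,P)\le2^n$.

An adversary can reply to each query $h$ by giving a fresh point $x$ the label $1-h(x)$. After fewer than $2^n$ queries some point is still unlabelled, so at least two targets remain possible. □

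For $n=2$, four queries are needed, whereas (1) would allow only $\lceil\ln16\rceil=3$.

### 4.2 Higher dimensions

For $d\ge2$, let $J_d(m)$ be the number of applications of the nondecreasing map $m\mapsto m-\lceil m/d\rceil$ needed to reach $0$. Since the number of discarded functions is an integer, the proof of Theorem 1 shows that a class of size $N$ and dimension $d$ is learnable with $J_d(N-1)$ queries. No argument can improve this in terms of $N$ and $d$ alone. The construction that shows it is a form of the duality between a family of sets and its blocker [7].

**Theorem 3** *For all integers $N>d\ge2$ there are a class $C$ of size $N$ and a protocol $P$ such that $\mathrm{AIdim}(C,P)=d$ and $\mathrm{LC}(C,P)=J_d(N-1)$.*

**Proof** Let $C\subseteq B_N$ consist of the $N$ coordinate functions. For $Y\subseteq C$, let $a_Y$ be the sample defined only at the characteristic vector of $Y$, with value $0$. The members of $C$ that it discards are exactly those of $Y$.

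Call a set $A$ of samples *ambiguous* if any $d$ or fewer of its members have two common extensions in $C$. Take the ambiguous sets as queries, and put

$$P=\{\langle A,f,a\rangle\mid A\text{ ambiguous},\ f\in B_N,\ a\sqsubseteq f,\ a\notin A\}.$$

Fair play is immediate. Completeness holds with $a=f$, since an ambiguous set contains no total function.

No set $T^f$ is ambiguous. Otherwise it would be a query, and the reply to it under $T$ and $f$ would lie both inside and outside $T^f$. Thus $\mathrm{AIdim}(C,P)\le d$.

Now take $c\in C$ and split $C\setminus\{c\}$ into parts $Y_1,\dots,Y_d$, possibly empty. The only common extension of $a_{Y_1},\dots,a_{Y_d}$ in $C$ is $c$, so no ambiguous set contains them all. In other words, every query has some $a_{Y_j}$ as an answer. We use this twice.

First, choose all parts nonempty. There is a scheme with $T^c\subseteq\{a_{Y_1},\dots,a_{Y_d}\}$, and fewer than $d$ of these samples leave both $c$ and a whole part. Hence $\mathrm{AIdim}(C,P)=d$, and so $\mathrm{LC}(C,P)\le J_d(N-1)$.

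Second, given a version space $\mathcal V$ of size $m+1$, an adversary can choose $c\in\mathcal V$ and parts with $\|Y_j\cap\mathcal V\|\le\lceil m/d\rceil$. It can therefore answer any query while lowering $m$ by at most $\lceil m/d\rceil$. After fewer than $J_d(N-1)$ queries two functions survive, and all the replies are legal for both. Hence $\mathrm{LC}(C,P)\ge J_d(N-1)$. □

Since $\lceil m/d\rceil\le(m+d-1)/d$, each application of the map multiplies $m+d-1$ by at least $1-1/d$. It follows that $J_d(N-1)\ge\log_{d/(d-1)}(N/d)$. So, for each fixed $d\ge2$, the upper bound of Theorem 1 is optimal up to an additive constant.
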